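# Fair and Strategyproof Matching beyond Matroids: Large Markets with Coarse Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the matching of $n$ doctors to $m$ hospitals under an arbitrary hereditary constraint on the numbers of doctors at the hospitals. Each hospital sorts the doctors into at most $L$ priority tiers. We construct a randomized mechanism that, at every realization of its randomness, is strategyproof, feasible, and free of justified envy across tiers. For fixed $m$ and every preference profile, its expected size is within $\tilde O(\sqrt{nL}+n^{2/3})$ of the largest feasible matching that is fair under a fixed tie-breaking. We also prove a lower bound of $\Omega(\sqrt{nL})$ for two hospitals with tiers of equal size, so the rate is optimal up to a logarithmic factor when $L\ge n^{1/3}$. For fixed $m\ge2$, a loss of $o(n)$ is attainable under every hereditary constraint if and only if $L=o(n)$. In that regime, the construction also wastes only $o(n)$ seats, with high probability, under overlapping regional quotas. It extends to convex constraints with minimum quotas when doctors rank all hospitals and the target distributions are interior.

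*JEL Classification:* C78, D47, D63

*Keywords:* matching with constraints, hereditary constraints, strategyproofness, fairness, coarse priorities, large markets.

## 1 Introduction

Many clearinghouses must respect constraints on how applicants are distributed. Regions and specialties have quotas, departments share budgets, and projects compete for rooms. The organizer usually wants a mechanism that is strategyproof and fair, in the sense that nobody is passed over in favor of an applicant with lower priority.

Kojima, Tamura, and Yokoo (2018) showed that generalized deferred acceptance (DA) provides such a mechanism when the constraint is a matroid. For other constraints they propose shrinking the feasible set to a matroid before preferences are reported. This can be costly. If two projects share one room, the room must in effect be assigned before anyone knows which project is in demand. Their paper ends by asking for a strategyproof and fair mechanism for constraints that are not matroids.

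Later work found an obstacle. Under general hereditary (downward closed) constraints, no deterministic strategyproof mechanism is both fair and weakly nonwasteful (Cho et al., 2022, 2024). Some efficiency must therefore be given up, but these results do not say how much.

This paper shows that the loss in a large market is governed by the *number of priority tiers*. Priorities are often coarse. A school may use a few categories, and an examination may have far fewer possible scores than candidates. Let there be $n$ doctors, a fixed number $m$ of hospitals, and at most $L$ tiers at each hospital. Constraints concern the numbers of doctors at the hospitals, and preferences are arbitrary. We obtain three main results.

1. **A general construction (Theorem 1).** Take any hereditary constraint and any rule that sets admission cutoffs as a function of the reports while leaving enough slack. The rule may be discontinuous and manipulable. There is a lottery over strategyproof mechanisms that is always feasible and always fair across tiers. When $L=o(n)$, a slack of $o(n)$ suffices, and with probability tending to one the outcome nearly equals that of the rule at a nearby profile.

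2. **The rate of loss (Theorems 2 and 3).** Compare the number of matched doctors with the largest feasible matching that is fair under a fixed tie-breaking. An expected loss of $\tilde O(\sqrt{nL}+n^{2/3})$ is attainable. With tiers of equal size, a loss of $\Omega(\sqrt{nL})$ is unavoidable, already for two projects and one room.

3. **A dichotomy (Corollary 1).** For $m\ge2$, this loss can be made $o(n)$ under every hereditary constraint if and only if $L=o(n)$.

The mechanism lets each doctor choose at cutoffs computed from the other doctors' reports. If one report moves the cutoffs only a little, then the personal cutoffs are close to one another, and any envy is confined to a single tier. The difficulty is that good cutoffs jump: at some profile the room must pass from one project to the other. We replace each jump by a transition in which the market gradually closes and then reopens. The main step is to make this transition feasible throughout, insensitive to any one report, and short. We then place the transitions at random, so that any given profile is unlikely to lie in one.

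Section 2 gives the model and Section 3 the construction. Section 4 bounds the loss from above and below. Section 5 treats overlapping regional quotas, strict priorities, and minimum quotas. Section 6 discusses the scope of the results, and Section 7 concludes. Proofs omitted from the text are in the appendix.

### Related literature

Existing mechanisms that adapt to general hereditary constraints relax fairness or incentives. Goto et al. (2017) obtain strategyproofness and nonwastefulness without fairness. Liu, Yahiro, and Yokoo (2023), Kimura et al. (2023), and Cho et al. (2024) serve some doctors first, and those doctors may be envied by others of much higher priority. Aziz, Baychkov, and Biró (2024) and Wakasugi et al. (2026) reconcile forms of fairness and nonwastefulness without requiring strategyproofness. Zhang et al. (2018) obtain both fairness and strategyproofness for a particular class of symmetric constraints. To our knowledge, no earlier mechanism keeps both properties exactly and has a vanishing relative loss under every hereditary constraint.

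The closest large-market result is due to Hashimoto (2018), who approximates continuum mechanisms by ones that are exactly feasible and incentive compatible. Other properties of the continuum mechanism are inherited only in the limit, whereas our fairness holds at every realization. Kannan et al. (2015) use differentially private cutoffs under ordinary quotas and obtain approximate strategyproofness. Sun and Yokoo (2026) train a neural network to produce leave-one-out menus, with envy and infeasibility treated as penalties.

Several of our ingredients are known. Leave-one-out prices appear in Córdoba and Hammond (1998), and cutoff descriptions of stable and fair matchings in Azevedo and Leshno (2016) and Kamada and Kojima (2024). Randomizing so that leave-one-out computations usually agree is the consensus method of Goldberg and Hartline (2003) and Ha and Hartline (2013). Lemma 3 combines inverse sensitivity (Asi and Duchi, 2020) with the exponential shifts of Miller, Peng, and Xu (2013). Our contribution is the transition that keeps the outcome feasible and fair when consensus fails, together with the lower bound.

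## 2 Model

There are a set $D$ of $n$ doctors and a set $H$ of $m$ hospitals. Each hospital $h$ has a strict order $\succ_h$ on $D$, divided into consecutive nonempty blocks called **tiers**. The tiers are the priorities of $h$, and $\succ_h$ is a tie-breaking fixed before the reports. Let $L$ be the largest number of tiers at any hospital.

Doctor $d$ reports a strict list $P_d$ of acceptable hospitals, possibly empty. Let $\operatorname{dist}(P,P')$ be the number of doctors whose reports differ between profiles $P$ and $P'$. Two profiles are **neighbors** if this number is at most one. A **matching** $\mu$ assigns each doctor to a hospital on her list or leaves her unmatched. Its distribution $\xi(\mu)\in\mathbb Z_+^H$ counts the doctors at each hospital. For a vector $y$ and $I\subseteq H$, write $y_I=\sum_{h\in I}y_h$ and $|y|=y_H$. Let $\mathbf 1_I$ be the indicator vector of $I$, and let $\mathbf 1=\mathbf 1_H$.

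**Definition 1** (feasibility). A **hereditary constraint** is a set $F\subseteq\mathbb Z_+^H$ containing $0$ such that $y\in F$ implies $y'\in F$ for all integer vectors $0\le y'\le y$. A matching $\mu$ is **feasible** if $\xi(\mu)\in F$.

**Definition 2** (fairness). A matching is **fair** if no doctor prefers a hospital $h$ to her assignment while a doctor from a lower tier of $h$ is assigned to $h$. It is **strictly fair** if the same holds with "lower under $\succ_h$" in place of "from a lower tier."

**Definition 3** (incentives). A deterministic mechanism is **strategyproof** if no doctor can ever gain by misreporting. A randomized mechanism is **universally strategyproof** if it is a lottery over strategyproof deterministic mechanisms. It is **SD-strategyproof** if the lottery a doctor obtains by truth-telling stochastically dominates the one she obtains from any other report. We call a mechanism **valid** if it is universally strategyproof and all its outcomes are feasible and fair.

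Universal strategyproofness implies SD-strategyproofness. Our positive results use the former, and our lower bound assumes only the latter.

A **depth vector** $k\in\{0,\dots,n\}^H$ tells each hospital $h$ to make offers to its top $k_h$ doctors. Each doctor takes her best acceptable offer, and the resulting matching $\mu(k,P)$ is strictly fair. Conversely, every strictly fair matching arises in this way: let $k_h$ be the rank of the worst doctor assigned to $h$, or $0$ if there is none.

**Definition 4** (target rule). A depth vector $k$ has **slack** $w$ at $P$ if
$$\xi(\mu(k,P))+w\mathbf 1_{\{h:\,k_h>0\}}\in F .$$
A **target rule with slack $w$** is any function $\chi$ such that $\chi(P)$ has slack $w$ at $P$ for every $P$.

The zero vector always has slack $w$, so target rules exist. We require no incentive or continuity property of them.

**Definition 5** (tracking). A matching $\mu$ **tracks** $\chi$ at $P$ with tolerance $w$ if $\mu=\mu(k,P)$ for some $k$ and there is a profile $P'$ such that

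- $\operatorname{dist}(P,P')\le w/2$;
- $k\le\chi(P')$ and $|\chi(P')|-|k|\le w/2$;
- $k_h=n$ whenever $\chi_h(P')=n$.

Such a matching is strictly fair. Moreover, all but at most $w$ doctors have the same report and assignment in $(P,\mu)$ as in $(P',\mu(\chi(P'),P'))$.

## 3 The leave-one-out cutoff mechanism

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $F$ be hereditary, let $w\in\{1,\dots,n\}$, and let $\chi$ be a target rule with slack $w$. Then there is a valid mechanism whose outcome, at every profile, tracks $\chi$ with tolerance $w$ with probability at least $1-\eta$, where*
$$\eta=C\,m^2\Big(\frac Lw+\frac{mn}{w^2}\Big)\ln\frac{2mn}{w}.\tag{1}$$

Write $\bar L=\max\{L,n^{1/3}\}$. If $m$ is fixed and $L=o(n)$, then the choice $w=\lceil\sqrt{n\bar L}\,\rceil$ makes both $w/n$ and $\eta$ tend to zero.

### 3.1 Scores and cutoffs

Fix a positive integer $\Delta$, and put $T=n+2\Delta L$. If $d$ is the $i$-th doctor from the bottom of $\succ_h$ and $j$ tiers lie below hers, give her the score $s_h(d)=i+2\Delta j$. The scores at a hospital are distinct integers in $[1,T-2\Delta]$, and scores in different tiers differ by more than $2\Delta$.

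At a cutoff vector $c\in\mathbb Z_+^H$, hospital $h$ makes an offer to $d$ if $s_h(d)>c_h$. Let $z_h(c,P)$ be the number of doctors whose best acceptable offer is from $h$. We use two facts, which hold for every $I\subseteq H$.

**(F1)** If $c'\ge c$ on $I$ and $c'\le c$ outside $I$, then $z_I(c',P)\le z_I(c,P)$.

**(F2)** $z_I(c,P)$ and $z_I(c',P')$ differ by at most $\|c-c'\|_1+\operatorname{dist}(P,P')$.

For (F1), a doctor who chooses a hospital in $I$ at $c'$ still has that offer at $c$, and she has no new offer from outside $I$. For (F2), moving one cutoff by one changes the offers of at most one doctor.

A **cutoff rule** $\Gamma$ maps profiles to $\{0,\dots,T\}^H$. It is **smooth** if $\|\Gamma(P)-\Gamma(P')\|_\infty\le\Delta$ for all neighbors $P,P'$. Let $P^{-d}$ denote $P$ with the report of $d$ replaced by a fixed default report.

**Mechanism 1** (leave-one-out cutoffs). Assign each doctor $d$ her best acceptable offer at the cutoffs $\Gamma(P^{-d})$.

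**Lemma 1.** *If $\Gamma$ is smooth, then Mechanism 1 is strategyproof and its outcome $\mu$ is fair. For each $h$, we have $\xi_h(\mu)\le z_h(\Gamma(P),P)+2m\Delta$, and $\xi_h(\mu)=0$ if $\Gamma_h(P)=T$.*

*Proof.* A doctor's offers do not depend on her report, which gives strategyproofness.

Every personal cutoff vector is within $\Delta$ of $c=\Gamma(P)$ in each coordinate. If $d$ is assigned to $h$ and $d'$ is in a higher tier of $h$, then
$$s_h(d')>s_h(d)+2\Delta>\Gamma_h(P^{-d})+2\Delta\ge\Gamma_h(P^{-d'}).$$
Thus $d'$ has an offer from $h$, which gives fairness.

A doctor's offers differ from those at $c$ only if $s_h(d)\in(c_h-\Delta,c_h+\Delta]$ for some $h$. There are at most $2m\Delta$ such doctors. Finally, if $c_h=T$, every personal cutoff at $h$ exceeds every score. □

### 3.2 Elastic quotas

Ordinary market-clearing cutoffs are not smooth, because one report can start a long chain of rejections. We damp these chains by letting each quota grow slightly with its cutoff.

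Fix an integer $K\ge5m$, and put $\varepsilon=5m/K$. Given $b\in\mathbb Z_+^H$ and $\kappa\in\mathbb R^H$, call $c\in\mathbb Z_+^H$ **admissible** at $P$ if $c\ge b$ and
$$z_h(c,P)\le\kappa_h+\varepsilon c_h\qquad\text{for all }h.$$

**Lemma 2.** *There is a least admissible vector $E(b,\kappa,P)$. It has the following properties.*

*(i) If $c=E(b,\kappa,P)$ and $c_h>b_h$, then $z_h(c,P)>\kappa_h-1+\varepsilon(c_h-1)$.*

*(ii) If $P,P'$ are neighbors, $\|b-b'\|_\infty\le1$, and $\|\kappa-\kappa'\|_\infty\le1$, then*
$$\sum_h\big(E_h(b',\kappa',P')-E_h(b,\kappa,P)\big)^+\le K .$$

Lowering all elastic quotas together closes the market along a feasible path. The cutoffs may move quickly on some parts of this path and slowly on others. We therefore index the path by the sum of the cutoffs, which keeps the transition short.

**Lemma 3** (closing the market). *Let $\Delta=5K$ and $\sigma=\varepsilon T+2m\Delta$. For all $b\in\{0,\dots,T\}^H$ and $q\in\mathbb Z_+^H$, there are vectors $c(u,P)\in\{0,\dots,T\}^H$, indexed by $u\in[0,mT]$ and by profiles $P$, such that:*

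*(i) for each $h$, either $c_h(u,P)=T$ or $z_h(c(u,P),P)\le q_h-2m\Delta$;*

*(ii) $c(mT,P)=T\mathbf 1$;*

*(iii) $c(0,P)=b$ if $z_h(b,P)\le q_h-\sigma$ for every $h$ with $b_h<T$;*

*(iv) $\|c(u,P)-c(u',P')\|_\infty\le\Delta$ if $P,P'$ are neighbors and $|u-u'|\le2K$.*

### 3.3 Choosing a plan

Let $\pi$ be any function on profiles, and call its $N$ possible values **plans**. For a plan $i$, put
$$r_i(P)=\min\{\operatorname{dist}(P,P'):\pi(P')=i\}.$$
Fix $\gamma>0$ and put $\lambda=\ln(N+1)/\gamma$. Before the reports are made, draw independent variables $Z_i\in[0,\gamma]$ with density proportional to $e^{-\lambda x}$.

The **winner** at $P$ is the plan that maximizes $V_i(P)=Z_i-r_i(P)$, with ties broken in a fixed order. Its **lead** $M(P)$ is the difference between the largest and second largest values. If $N=1$, the lead is infinite.

**Lemma 4.** *For every realization of $Z$:*

*(i) the winner $i$ at $P$ satisfies $r_i(P)\le\gamma$;*

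*(ii) if neighbors $P,P'$ have the same winner, then $M(P')\ge M(P)-2$, and otherwise both leads are at most $2$.*

*Moreover, $\Pr[M(P)<\tau]\le2\tau\ln(N+1)/\gamma$ for every $P$ and every $\tau>0$.*

### 3.4 Proof of Theorem 1

*Parameters.* We take $C\ge10^4$. If $\eta\ge1$, the mechanism that matches nobody suffices. Otherwise (1) gives $m^2L<w/5000$ and $m^3n/w<w/5000$. Put
$$K=\Big\lfloor\frac w{40m}\Big\rfloor,\qquad\Delta=5K,\qquad\gamma=\frac w4,\qquad g=\Big\lceil\frac w{8m}\Big\rceil .$$
Then $K\ge5m$, $K\ge w/(80m)$, and $(m+1)(g-1)\le w/4$. Also,
$$\sigma=\frac{5mn}K+50mL+10mK\le\frac w2 .$$

*Plans.* Given $P$, let $y$ be the distribution of $\mu(\chi(P),P)$. Obtain $k$ from $\chi(P)$ by rounding every entry other than $n$ down to a multiple of $g$. Obtain $q$ from $y+w\mathbf 1_{\{h:\,\chi_h(P)>0\}}$ by rounding every entry down to a multiple of $g$. By heredity, $q\in F$. Set $\pi(P)=(k,q)$. The entries of $q$ are at most $2n$, so $N\le(17mn/w)^{2m}$.

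Define cutoffs $b(k)$ that make the same offers as $k$. If $k_h=0$, let $b_h(k)=T$. Otherwise let $b_h(k)$ be one less than the score of the $k_h$-th best doctor at $h$.

*The cutoff rule.* Fix $Z$. At a profile $P$ with winner $(k,q)$, let $u(P)$ be the point of $[0,mT]$ closest to $mT-K(M(P)-2)$, with $u(P)=0$ if the lead is infinite. Set $\Gamma(P)=c(u(P),P)$, using the vectors of Lemma 3 for $b(k)$ and $q$. We run Mechanism 1 with this rule.

*Validity.* Let $P,P'$ be neighbors. If they have the same winner, then $|u(P)-u(P')|\le2K$, and Lemma 3(iv) applies. If they have different winners, then both leads are at most $2$, so $\Gamma(P)=\Gamma(P')=T\mathbf 1$. Hence $\Gamma$ is smooth, and Lemma 1 gives strategyproofness and fairness. Lemmas 1 and 3(i) give $\xi(\mu)\le q$, so the outcome is feasible.

*Tracking.* Suppose that $(k,q)$ wins at a profile $\tilde P$. By Lemma 4(i), $(k,q)=\pi(P')$ for some $P'$ within distance $\gamma$ of $\tilde P$. Let $y$ be the distribution of $\mu(\chi(P'),P')$. If $k_h>0$, then $q_h\ge y_h+w-(g-1)$, and therefore
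$$z_h(b(k),\tilde P)\le y_h+\gamma+m(g-1)\le q_h-\frac w2\le q_h-\sigma .$$
By Lemma 3(iii), $\Gamma(\tilde P)=b(k)$ whenever $u(\tilde P)=0$.

Now suppose that $M(P)\ge\tau:=4+mT/K$. By Lemma 4(ii), every $P^{-d}$ has the same winner $(k,q)$ as $P$, and $u(P^{-d})=0$. All doctors then face the cutoffs $b(k)$, so the outcome is $\mu(k,P)$. This matching tracks $\chi$, because $\gamma\le w/2$ and $m(g-1)\le w/2$.

Finally, $\tau\le14mL+80m^2n/w$ and $\ln(N+1)=O(m\ln(2mn/w))$. By Lemma 4, $\Pr[M(P)<\tau]\le8\tau\ln(N+1)/w$. This is at most $\eta$ for a sufficiently large absolute constant $C$. □

## 4 Conditions for a vanishing loss

To use Theorem 1, a designer can let the target rule optimize her objective. Consider any objective
$$W(\mu,P)=\sum_{d\in D}v_d(P_d,\mu(d)),\qquad v_d(\cdot,\cdot)\in[0,1].$$
Examples are the number of matched doctors and the number of first choices. Let $W_t(P)$ be the maximum of $W(\mu(k,P),P)$ over depth vectors with slack $t$ at $P$.

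**Proposition 1.** *For every hereditary $F$ and $w\in\{1,\dots,n\}$, some valid mechanism attains $W\ge W_{2w}(P)-2w$ with probability at least $1-\eta$, at every $P$.*

*Proof.* Let $\chi(P)$ attain $W_w(P)$, and apply Theorem 1. Suppose that the outcome tracks $\chi$ through the profile $P'$. A vector attaining $W_{2w}(P)$ has slack $w$ at $P'$, and its value there is lower by at most $w/2$. Hence $W_w(P')\ge W_{2w}(P)-w/2$. Tracking loses at most a further $w$. □

For the size of the matching, we can remove the slack from the benchmark. Let $\mathrm{OPT}(P)$ be the largest size of a feasible, strictly fair matching. This is at least the size of the DA outcome under any feasible artificial caps, even caps chosen after the true preferences are known. The **loss** of a mechanism is the maximum over $P$ of $\mathrm{OPT}(P)$ minus the expected number of matched doctors.

**Theorem 2.** *For every hereditary constraint, there is a valid mechanism with loss*
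$$O\Big(m^2\sqrt{n\bar L\,\ln(2n/\bar L)}\Big),\qquad\text{where }\bar L=\max\{L,n^{1/3}\}.$$

*Proof.* Let $W$ be the size. We first show that $W_t(P)\ge\mathrm{OPT}(P)-mt$ for every positive integer $t$. Take an optimal matching $\mu(k,P)$, with distribution $y$. While some hospital $h$ has more than $(y_h-t)^+$ doctors, lower $k_h$ by one. Each step removes at most one doctor from $h$ and none from any other hospital. The process therefore ends with exactly $(y_h-t)^+$ doctors at each $h$. Now set $k_h=0$ at the empty hospitals. This leaves the matching unchanged, and the resulting vector has slack $t$.

By Proposition 1, the loss is at most $4mw+\eta n$. Put $\Lambda=\ln(2n/\bar L)$ and $w=\lceil m\sqrt{n\bar L\Lambda}\,\rceil$. If $w>n$, the claim is trivial. Otherwise $\ln(2mn/w)=O(\Lambda)$, and (1) gives
$$\eta n=O\big(m\sqrt{n\bar L\Lambda}+mn/\bar L\big).$$
Since $\bar L^3\ge n$, we have $n/\bar L\le\sqrt{n\bar L}$, and the bound follows. □

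We now show that the dependence on the tiers is necessary. The **one-room constraint** requires that at least one of two given hospitals $a,b$ be empty, and imposes nothing else. It is the simplest case of the student-project-room problem of Goto et al. (2017).

**Theorem 3.** *Suppose that hospital $a$ has $\ell$ tiers with at least $t$ doctors each, where $3\le\ell t\le n/2$. Under the one-room constraint, every SD-strategyproof mechanism whose outcomes are feasible and fair has loss at least $\ell\sqrt t/16$.*

The idea is that a doctor can add $b$ as a second choice without changing her chance of obtaining $a$. Fairness passes that chance to a doctor in a higher tier, who can then do the same. The mechanism can therefore respond only slowly to growing demand for $b$.

*Proof.* Let $\omega$ be the loss. Choose groups $A_1,\dots,A_\ell$ of $t$ doctors each from the $\ell$ tiers, numbered from the top, and let $A$ be their union. Put
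$$j=\lceil\ell/2\rceil,\qquad R=\lceil\sqrt t\,\rceil,\qquad\theta=\lfloor Rj/2\rfloor .$$
Since $\ell t\ge3$, we have $Rj\ge2$, and so $\theta\ge Rj/3\ge\ell\sqrt t/6$. We also have $R-1\le t/2$ and $R\le2\sqrt t$.

For $S\subseteq A$, consider the following profile. Doctors in $S$ list $(a,b)$, and doctors in $A\setminus S$ list only $a$. A fixed set of $\ell t-\theta$ other doctors list only $b$, and the rest list nothing. Thus $n_a=\ell t$ doctors list $a$ and $n_b=\ell t-\theta+|S|$ doctors list $b$, and $\mathrm{OPT}=\max\{n_a,n_b\}$.

Let $p(S)$ be the probability that $a$ is nonempty, and let $p_d(S)\le p(S)$ be the probability that $d$ obtains $a$. The expected size is at most $\sum_{d\in A}p_d(S)+(1-p(S))n_b$. Hence
$$\sum_{d\in A}\big(p(S)-p_d(S)\big)+p(S)(n_b-n_a)^++(1-p(S))(n_a-n_b)^+\le\omega .\tag{2}$$
All terms on the left are nonnegative. We use two further properties.

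- SD-strategyproofness, applied in both directions to the first choice $a$, gives $p_d(S\cup\{d\})=p_d(S)$.
- Fairness gives $p_{d'}(S)\ge p_d(S)$ if $d'$ belongs to a higher group than $d$.

Start from $S=\emptyset$ and perform $R$ rounds, each of which adds one doctor from each of $A_1,\dots,A_j$. At the start of a round, choose $d\in A_j\setminus S$ with the largest $p_d(S)$. The doctors in $A_j\setminus S$ and in the lower groups number at least $t/2+(\ell-j)t\ge\ell t/2$, and none of them has a larger probability than $d$. By (2),
$$p_d(S)\ge p(S)-\frac{2\omega}{\ell t}.$$
Add $d$ to $S$, then a new doctor from $A_{j-1}$, and so on up to $A_1$. Each addition preserves the probability of the added doctor, and at the resulting profile the next doctor has at least that probability. Since $p$ is at least the probability of the last doctor, the round lowers $p$ by at most $2\omega/(\ell t)$.

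Initially $n_a-n_b=\theta$, so (2) gives $p\ge1-\omega/\theta$. At the end $n_b-n_a=Rj-\theta\ge\theta$, so $p\le\omega/\theta$. Therefore
$$1\le\frac{2\omega}\theta+\frac{2\omega R}{\ell t}\le\frac{16\,\omega}{\ell\sqrt t}.\qquad\square$$

**Corollary 1.** *Fix $m\ge2$.*

*(i) If $n\ge9$ and some hospital has $L$ tiers of equal size, then under some hereditary constraint every valid mechanism has loss at least $\sqrt{nL}/48$.*

*(ii) Along any sequence of priority structures with $n\to\infty$, valid mechanisms attain loss $o(n)$ under every hereditary constraint if and only if $L=o(n)$.*

*Both statements remain true with SD-strategyproofness in place of universal strategyproofness.*

*Proof.* For (i), apply Theorem 3 with $\ell=\lfloor L/2\rfloor$ and $t=n/L$ if $L\ge2$, and with $\ell=1$ and $t=\lfloor n/2\rfloor$ if $L=1$. For (ii), sufficiency follows from Theorem 2. For necessity, the choice $\ell=\lfloor L/2\rfloor$, $t=1$ gives a loss of at least $L/48$ whenever $L\ge6$, whatever the sizes of the tiers. □

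## 5 Applications

### 5.1 Overlapping regional quotas

Let the regions be arbitrary subsets $r\subseteq H$ with nonnegative integer quotas $q_r$, and let $F=\{y:y_r\le q_r\text{ for all }r\}$. Individual quotas correspond to singleton regions. This covers simultaneous quotas by location and by specialty, which need not form a matroid.

Weak nonwastefulness requires that a hospital turn a doctor away only if one of its regions is full. We obtain an approximate form of this property.

**Proposition 2.** *For every $w\in\{1,\dots,n\}$, there is a valid mechanism such that, at every profile, the following holds with probability at least $1-\eta$. If some doctor prefers $h$ to her assignment, then $h$ lies in a region $r$ with at most $(|r|+1)w$ vacant seats.*

*Proof.* Let $\chi(P)$ be a maximal depth vector with slack $w$ at $P$, and apply Theorem 1. Suppose that the outcome $\mu(k,P)$ tracks $\chi$ through $P'$, and let $y$ be the distribution of $\mu(\chi(P'),P')$.

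If a doctor prefers $h$ to her assignment, then $k_h<n$, and so $\chi_h(P')<n$. By maximality, raising $\chi_h(P')$ by one violates the slack condition in some region $r$. This change adds at most one doctor to $h$ and none to any other hospital. Hence $h\in r$ and $y_r+1+|r|w>q_r$. The outcome therefore places at least $y_r-w\ge q_r-(|r|+1)w$ doctors in $r$. □

### 5.2 Strict priorities

Suppose now that the orders $\succ_h$ are the true priorities. By Corollary 1, exact fairness forces a linear loss under some constraint. The relative loss becomes small if we tolerate envy between doctors whose ranks are close, a relaxation also studied by Hamdan (2026).

**Corollary 2.** *For every hereditary constraint and every integer $1\le t\le n^{2/3}$, there is a universally strategyproof, always feasible mechanism with loss $O\big(m^2n\sqrt{\ln(2t)/t}\big)$, in which no hospital ever passes over a doctor for one ranked $t$ or more places below her.*

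*Proof.* Divide each order into blocks of $t$ consecutive doctors, the last block possibly smaller. Apply Theorem 2 with $L=\lceil n/t\rceil\ge n^{1/3}$. □

The tolerance $t$ needed for a given relative loss is thus independent of the number of doctors. The rate $n/\sqrt t$ cannot be improved. Indeed, the proof of Theorem 3 uses fairness only between the groups $A_i$, so it applies when the groups are $\lfloor n/(2t)\rfloor$ alternate blocks.

### 5.3 Minimum quotas and distance constraints

Constraints with floors are not hereditary. As is usual for such constraints, assume in this subsection that every doctor ranks all hospitals and must be matched.

Let the feasible distributions be those in a convex set $Q\subseteq\mathbb R^H$. This covers overlapping minimum and maximum quotas, ratio constraints, and distance constraints in any norm. Call a vector $y$ with $|y|=n$ **$w$-interior** if $Q$ contains every real vector $y'$ with $|y'|=n$ and $\|y'-y\|_\infty\le w$.

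**Theorem 4.** *For every $m$ and $\delta\in(0,1)$, there is $\rho>0$ such that the following holds whenever $L\le\rho n$. Let $Q$ be convex. Let $\chi$ assign to each profile $P$ a depth vector such that $\chi_h(P)=n$ for some $h$ and the distribution of $\mu(\chi(P),P)$ is $\delta n$-interior. Then some universally strategyproof mechanism always returns a fair matching of all doctors with distribution in $Q$. At every profile, its outcome tracks $\chi$ with tolerance $\delta n$ with probability at least $1-\delta$.*

Here the market cannot close during a transition. Instead, the transition passes through a fixed interior distribution.

## 6 Discussion

### 6.1 Comparison with shrinking to a matroid

Consider the one-room constraint with $m=2$ and $n\ge2$, and any matroid on the contracts whose independent sets satisfy it. If the matroid allows a contract with $a$ and also one with $b$, then it has no independent set of size two, since augmentation would produce a set that uses both hospitals.

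Now compare the profile in which everyone lists only $a$ with the profile in which everyone lists only $b$. Any such matroid matches at most $n$ doctors in total over the two profiles. A matroid fixed before the reports, even by lottery, therefore has loss at least $n/2$. With $L=o(n)$, Theorem 2 gives loss $o(n)$.

### 6.2 Limitations

Our guarantees are informative only when $m$ is small relative to $n$, and we have not optimized the constants. During a transition the outcome remains feasible and fair, but it may be very wasteful. We also make no claim of polynomial running time, since the distances $r_i(P)$ may be hard to compute.

The lower bound concerns the size of the matching. It does not show that coarse priorities are necessary for the approximate nonwastefulness of Proposition 2. For $L<n^{1/3}$, our bounds leave a gap between $\sqrt{nL}$ and $n^{2/3}$.

## 7 Conclusion

With a fixed number of hospitals and $o(n)$ priority tiers, every hereditary constraint admits a randomized mechanism that is exactly strategyproof, feasible, and fair, and whose expected loss in size is a vanishing fraction of the market. The condition on the tiers is necessary, and for $L\ge n^{1/3}$ the worst-case loss is $\sqrt{nL}$ up to a logarithmic factor. The rate for very few tiers, the best dependence on the number of hospitals, and efficient implementation remain open.

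## Appendix

### A.1 Proof of Lemma 2

Every sufficiently large vector is admissible. Let $c,c'$ be admissible, and let $\hat c$ be their coordinatewise minimum. If $\hat c_h=c_h$, then (F1) with $I=\{h\}$ gives $z_h(\hat c,P)\le z_h(c,P)\le\kappa_h+\varepsilon\hat c_h$. The case $\hat c_h=c'_h$ is the same. Thus $\hat c$ is admissible, and a least admissible vector exists.

(i) The vector $c-\mathbf 1_{\{h\}}$ is at least $b$. By (F1), it satisfies the inequality of every hospital other than $h$. By minimality it violates the inequality of $h$, so
$$z_h(c-\mathbf 1_{\{h\}},P)>\kappa_h+\varepsilon(c_h-1).$$
Now apply (F2).

(ii) Let $c=E(b,\kappa,P)$, $c'=E(b',\kappa',P')$, and $I=\{h:c'_h>c_h+1\}$. For $h\in I$ we have $c'_h>b'_h$. Summing (i) over $I$ and using $\kappa'_h\ge\kappa_h-1$ gives
$$z_I(c',P')\ge\kappa_I-2m+\varepsilon\sum_{h\in I}(c'_h-1).$$
On the other hand, (F1) and (F2) give
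$$z_I(c',P')\le z_I(c+\mathbf 1,P')\le z_I(c,P)+m+1\le\kappa_I+\varepsilon c_I+m+1 .$$
Hence $\varepsilon\sum_{h\in I}(c'_h-c_h-1)\le4m$, and
$$\sum_h(c'_h-c_h)^+\le m+\frac{4m}\varepsilon=m+\frac{4K}5\le K.\qquad\square$$

### A.2 Proof of Lemma 3

For $s=0,1,2,\dots$, define, coordinatewise,
$$c^s(P)=\min\big\{E(b,\;q-(\sigma+s)\mathbf 1,\;P),\;T\mathbf 1\big\}.$$
These vectors are nondecreasing in $s$, because the admissible set shrinks. They equal $T\mathbf 1$ for large $s$, because admissibility forces $\varepsilon c_h\ge\sigma+s-q_h$. Let $c(u,P)=c^s(P)$ for the least $s$ with $|c^s(P)|\ge u$. This gives (ii).

Truncation at $T$ changes no offers. Hence, if $c^s_h(P)<T$, then
$$z_h(c^s(P),P)\le q_h-\sigma+\varepsilon T=q_h-2m\Delta,$$
which gives (i).

Under the hypothesis of (iii), take $b$ and raise sufficiently the coordinates that equal $T$. This changes no offers and gives a vector that is admissible for $s=0$. Thus $c^0(P)=b$, which gives (iii).

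For (iv), note that truncation preserves the bound in Lemma 2(ii). Consequently, for neighbors $P,P'$ and every $s$,
$$\|c^s(P)-c^s(P')\|_\infty\le K,\qquad|c^s(P')|\ge|c^s(P)|-K,\qquad|c^{s+1}(P')|\le|c^s(P')|+K .$$
Let $s$ and $s'$ be the indices selected for $(u,P)$ and $(u',P')$. By symmetry, assume $s\le s'$. If $s=s'$, the first inequality suffices. If $s<s'$, then
$$|c^{s'}(P')|\le|c^{s'-1}(P')|+K<u'+K\le u+3K,\qquad|c^s(P')|\ge u-K .$$
Since $c^{s'}(P')\ge c^s(P')$, these two vectors differ by at most $4K$ in each coordinate. The first inequality then gives $\|c^{s'}(P')-c^s(P)\|_\infty\le5K=\Delta$. □

### A.3 Proof of Lemma 4

This is the selection lemma that rests on inverse sensitivity (Asi and Duchi, 2020) and exponential shifts (Miller, Peng, and Xu, 2013). The credit given to Lemma 3 in the introduction belongs to this lemma.

(i) The plan $\pi(P)$ has nonnegative value at $P$, so the winner $i$ satisfies $r_i(P)\le Z_i\le\gamma$.

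(ii) Each $V_i$ changes by at most one between neighbors. This gives the claim when the winners agree. If $i$ wins at $P$ and $j\ne i$ wins at $P'$, then
$$M(P)+M(P')\le V_i(P)-V_j(P)+V_j(P')-V_i(P')\le2 ,$$
and both leads are nonnegative.

For the probability bound, assume $N\ge2$. Since $e^{-\lambda\gamma}=1/(N+1)$, the density of $Z_i$ at $x\in[0,\gamma]$ equals $\lambda(\Pr[Z_i\ge x]+1/N)$. Hence, for every real $x$,
$$\Pr[x\le Z_i<x+\tau]\le\lambda\tau\big(\Pr[Z_i\ge x]+1/N\big).$$
Condition on the other variables and take $x=r_i(P)+\max_{j\ne i}V_j(P)$. Ties have probability zero, so
$$\Pr[i\text{ wins and }M(P)<\tau]\le\lambda\tau\big(\Pr[i\text{ wins}]+1/N\big).$$
Summing over $i$ gives $2\lambda\tau$. □

### A.4 Proof of Theorem 4

Lemmas 1, 2, and 4 hold unchanged on the domain of complete lists, with a complete default report.

*Plans.* Put $\alpha=\delta n/(3m)$, $\gamma=\alpha/2$, and $g=\lceil\alpha/(4m)\rceil$, so that $(m+1)(g-1)\le\alpha/2$. Classify the distributions produced by $\chi$ according to their entries rounded down to multiples of $g$, and fix one representative of each class. Let $\pi(P)=(k,y)$, where $k$ is $\chi(P)$ rounded as in Section 3.4 and $y$ represents the distribution of $\mu(\chi(P),P)$. Each such $y$ is $\delta n$-interior, and $N$ is bounded in terms of $m$ and $\delta$. Fix one representative $y^*$.

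*Parameters.* Put $K=\lceil45m^2/\delta\rceil$ and $\Delta=2\nu K$, where $\nu$ is a large integer depending only on $m$ and $\delta$. Since $1\le L\le\rho n$, we can choose $\rho$ so that $\Delta L\le n$, $2m\Delta\le\alpha$, and $n\ge\nu$. Then $T\le3n$, $\varepsilon T\le\alpha$, and $\alpha\ge1$.

*The cutoff rule.* For a plan $(k,y)$ and $s=0,\dots,T+n$, define
$$b^s=(b(k)-s\mathbf 1)^+,\qquad y^s=y+\frac{(s-T)^+}n\,(y^*-y),\qquad c^s(P)=E(b^s,\;y^s+\alpha\mathbf 1,\;P).$$
Each $y^s$ is $\delta n$-interior, by convexity. We have $c^s(P)\le T\mathbf 1$, because $T\mathbf 1$ is admissible. The last vector $c^{T+n}(P)$ does not depend on the plan.

Let $s(P)$ be the point of $[0,T+n]$ closest to $T+n-\nu(M(P)-2)$, rounded up to an integer, with $s(P)=0$ if the lead is infinite. Set $\Gamma(P)=c^{s(P)}(P)$ for the winning plan.

*Strategyproofness and fairness.* If neighbors have the same winner, their indices differ by at most $2\nu$. A unit step in $s$ changes each coordinate of $b^s$ and $y^s$ by at most one. At most $2\nu$ applications of Lemma 2(ii) therefore bound the change in each cutoff by $2\nu K=\Delta$. If the winners differ, both indices equal $T+n$, and the change is at most $K$. Thus $\Gamma$ is smooth, and Lemma 1 applies.

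*Feasibility.* If $(k,y)$ wins at $P$, then for every $h$,
$$z_h(b(k),P)\le y_h+\gamma+(m+1)(g-1)\le y_h+\alpha .$$
So $b(k)$ is admissible for every $s\le T$. It follows that $c^0(P)=b(k)$ and that $c^s(P)\le b(k)$ for $s\le T$. Some $k_h$ equals $n$, so these vectors have a zero coordinate. For $s>T$, if all cutoffs were positive, Lemma 2(i) would give a total demand greater than $n+m(\alpha-1)\ge n$, which is impossible.

Hence $\Gamma$ has a zero coordinate at every profile, and every doctor is matched. By Lemma 1, the outcome satisfies
$$\xi_h(\mu)\le y^{s(P)}_h+\alpha+\varepsilon T+2m\Delta\le y^{s(P)}_h+3\alpha .$$
Both $\xi(\mu)$ and $y^{s(P)}$ sum to $n$, so $\|\xi(\mu)-y^{s(P)}\|_\infty\le3m\alpha=\delta n$. Therefore $\xi(\mu)\in Q$.

*Tracking.* If $M(P)\ge4+4n/\nu$, then every $P^{-d}$ has the same winner as $P$ and has index $0$. The outcome is then $\mu(k,P)$, which tracks $\chi$ with tolerance $\delta n$. By Lemma 4, the complementary event has probability at most
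$$\frac{48m}\delta\Big(\frac1n+\frac1\nu\Big)\ln(N+1).$$
The bound on $N$ does not depend on $\nu$, and $n\ge\nu$. This probability is therefore at most $\delta$ for sufficiently large $\nu$. □
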